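\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\cost}{\mathit{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\recon}{\textsc{recon}-$k$-\textsc{median}}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}

\title{Reconciliation $k$-median: Approximation Schemes\\ for Doubling and Minor-free Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconciliation $k$-median asks for $k$ centers that minimize the service cost of the clients plus $\lambda$ times the sum of pairwise distances between the centers. Ordozgoiti and Gionis proved a ratio of $2(\lambda k+5)$ for local search, and Spoerhase et al.\ later obtained a constant ratio.

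We give a deterministic polynomial-time $(1+\eps)$-approximation, for arbitrary $k$ and $\lambda$, when the facilities have bounded doubling dimension or the metric comes from a graph that excludes a fixed minor. This includes Euclidean spaces of fixed dimension and planar graphs. The guarantee holds for each term separately: the algorithm outputs a list of solutions in which every set of $k$ centers is matched, up to $1+\eps$, in both terms at once. The algorithm is a multi-swap local search on a modified objective. In arbitrary metrics it achieves factors $3+\eps$ and $2+\eps$ for the two terms.
\end{abstract}

\section{Introduction}

Suppose that a panel of $k$ people is to speak for a population whose opinions are points in a space of few dimensions. Everyone would like some panelist to hold views close to their own, but the panel can reach decisions only if its members are also close to one another. Ordozgoiti and Gionis~\cite{OG} modeled this tension by the \emph{reconciliation $k$-median} problem. Given facilities $F$ and clients $C$ in a metric space, one chooses $S\subseteq F$ with $|S|=k$ to minimize
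\begin{equation}\label{eq:obj}
\cost(S)=f(S)+\lambda g(S),\qquad
f(S)=\sum_{c\in C}d(c,S),\qquad
g(S)=\frac12\sum_{x,y\in S}d(x,y).
\end{equation}
We call $f$ the \emph{service cost} and $g$ the \emph{disagreement}.

The main result of~\cite{OG} is that single-swap local search has ratio $2(\lambda k+5)$ when $F=C$. The ratio becomes $\max\{11,4\lambda\}$ if, in addition, all clusters of the local and the optimal solution have one common size, at least $\lceil2\lambda\rceil k$. The use of larger swaps was left open there. Spoerhase et al.~\cite{SKROG} subsequently gave a constant-factor approximation by another method.

For ordinary $k$-median, local search with large swaps is an approximation scheme in doubling and minor-free metrics~\cite{CKM,FRS}. This does not carry over to~\eqref{eq:obj}. The disagreement couples all pairs of centers and is not convex, and even on a line there are local optima of ratio $\Omega(\lambda k)$ for swaps of size $k/2$. We overcome this by guessing a constant amount of information about the desired solution, which we call an \emph{anchor}. The anchor lets us replace $g$ by a convex penalty. Our contributions are the following.

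\begin{itemize}
\item We obtain ratio $1+\eps$ in polynomial time if $F$ has bounded doubling dimension, wherever the clients lie, or if the metric is minor-free (Theorem~\ref{thm:main}). Nothing is assumed about $k$, $\lambda$ or cluster sizes, and $F$ may differ from $C$. We know of no earlier approximation scheme for the problem, even in the Euclidean plane.
\item We approximate $f$ and $g$ simultaneously, against every solution. A single run therefore serves all values of $\lambda$, and it also finds the trade-offs that are optimal for no value of $\lambda$.
\item In every metric the same algorithm achieves $3+\eps$ for $f$ together with $2+\eps$ for $g$. The second factor improves to $1+\eps$ in $\ell_1$ and $\ell_2$ of any dimension (Theorem~\ref{thm:general}). Thus larger swaps, once anchored, recover the ratio $3+\eps$ that they give for $k$-median.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:problem} defines the guarantee we seek and bounds the disagreement. Section~\ref{sec:alg} gives the algorithm and the theorems, and Section~\ref{sec:concl} concludes. The hardness proofs and the analysis of the algorithm are in the Appendix.

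\section{Related work}\label{sec:related}

The closest work is~\cite{OG} and its successor~\cite{SKROG}, which relates the problem to $k$-facility location with individual opening costs. We share with the latter the idea of putting a price on each center. Our price is the distance to a central point. This determines $g$ only up to a factor of two, so an approximation scheme needs more. For $g$ alone, Bender et al.~\cite{Bender} gave an approximation scheme in $\ell_1$ of fixed dimension.

For $k$-median in general metrics, local search gives $3+\eps$~\cite{Arya,GT}. Recent algorithms reach $2+\eps$~\cite{CGLSS,Byrka} and, in a preprint of OpenAI~\cite{OAI}, $1+2/e+\eps$. No ratio below $1+2/e$ is possible unless $\mathbf P=\mathbf{NP}$~\cite{JMS,OAI}. Taking $\lambda$ tiny shows that an approximation scheme for~\eqref{eq:obj} must restrict the metric. Cohen-Addad, Klein and Mathieu~\cite{CKM} and Friggstad, Rezapour and Salavatipour~\cite{FRS} gave the local-search schemes for $k$-median mentioned above. Faster schemes are known for doubling metrics~\cite{CFS}, also when only one side of the instance is doubling~\cite{Driemel}. None of these $k$-median results treats a quadratic term.

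Our swaps build on~\cite{CKM,FRS}. From there we take Voronoi contraction, the separate treatment of isolated pairs, the deletion of a few optimal centers to pay for separator vertices, and the balancing of parts. We need more from the swaps than those analyses state, so we construct them in full. They must keep exactly $k$ distinct centers, be executable in any combination, and respect prices of unbounded range. Estimating a quadratic form from a guessed sample is the exhaustive sampling of Arora, Karger and Karpinski~\cite{AKK}. Searching on a modified objective is known as non-oblivious local search, and was applied to $k$-median in~\cite{CGHOS}. Approximate trade-off curves were studied in general by Papadimitriou and Yannakakis~\cite{PY}.

\section{Problem formulation}\label{sec:problem}

\subsection{Preliminaries}

Let $F$ and $C$ be nonempty finite subsets of a metric space $(X,d)$, with $m=|F|$ and $n=|C|$. A \emph{solution} is a set of exactly $k$ facilities. We assume $k\ge2$, since for $k=1$ all solutions can be listed. We write $z_+=\max\{z,0\}$, and $w(S)=\sum_{s\in S}w(s)$ for a function $w$ on $F$. Balls are closed. Polynomial time means a number of arithmetic operations polynomial in $m$, $n$ and the logarithm of the ratio between the largest and smallest positive distances. For rational distances our algorithm also has polynomial bit complexity.

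We consider three special classes of instances.
\begin{itemize}
\item An instance is \emph{$D$-doubling}, for an integer $D\ge1$, if every ball of $(F,d)$ is covered by $2^D$ balls of $(F,d)$ of half the radius. A ball of radius $\rho$ then contains at most $(4\rho/\delta)^D$ facilities with pairwise distances at least $\delta$, for $\delta\le\rho$.
\item It is \emph{$K_h$-minor-free} if $d$ is the shortest-path metric of a connected graph with positive edge lengths and no $K_h$ minor.
\item It has \emph{negative type} if $d(x,y)=\|\varphi(x)-\varphi(y)\|^2$ on $F$ for some map $\varphi$ into a Euclidean space. This holds in $\ell_1$ and $\ell_2$ of any dimension.
\end{itemize}

\subsection{Approximating the two terms together}

\begin{problem}[\recon~\cite{OG}]
Given $F$, $C$, $d$, $k\le m$ and $\lambda>0$, find a solution that minimizes~\eqref{eq:obj}.
\end{problem}

\begin{definition}
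An \emph{$(\alpha,\alpha')$-cover} is a list of solutions such that for every solution $O$, some $S$ in the list has $f(S)\le\alpha f(O)$ and $g(S)\le\alpha' g(O)$.
\end{definition}

For every $\lambda$, the cheapest member of an $(\alpha,\alpha')$-cover is a $\max\{\alpha,\alpha'\}$-approximation for \recon. The next two lemmas show that a fully polynomial scheme should not be expected, and that larger swaps alone do not improve the bound of~\cite{OG}.

\begin{lemma}\label{lem:hard}
On planar graphs with $F=C$, it is $\mathbf{NP}$-hard to approximate \recon{} within $1+1/(4n)$.
\end{lemma}

\begin{lemma}\label{lem:gap}
For all $k\ge2$ and $\lambda\ge4$, some instance on the real line with $F=C$ has a solution that costs at least $\lambda k/88$ times the optimum and is not improved by any swap of at most $k/2$ facilities.
\end{lemma}

\subsection{Bounds on the objective}\label{sec:bounds}

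Fix a \emph{pivot} $s_0\in F$ and numbers $W,L>0$. Define
\[
w(s)=d(s,s_0),\qquad (x|y)=\tfrac12\bigl(w(x)+w(y)-d(x,y)\bigr).
\]
The triangle inequality gives $0\le(x|y)\le\min\{w(x),w(y)\}$. The \emph{core} is the set of facilities with $w(s)\le LW/k$. Put $q(x,y)=(x|y)$ if $x$ and $y$ both lie in the core, and $q(x,y)=0$ otherwise. Then $q$ is symmetric, $0\le q\le LW/k$, and $q(x,s_0)=0$. Write $q(x,S)=\sum_{s\in S}q(x,s)$.

The following lemma controls the quadratic function $g(S)$ through quantities that are linear in the indicator vector of $S$.

\begin{lemma}\label{lem:bounds}
Every solution $S$ has $g(S)\le k\,w(S)$. If $O$ is a solution with $w(O)\le W$, and $q(x,S)\ge q(x,O)-\beta W$ for all $x\in F$, then
\[
g(S)\le g(O)+k\bigl(w(S)-w(O)\bigr)+2kW(\beta+1/L).
\]
\end{lemma}

\begin{proof}
Every solution satisfies
\begin{equation}\label{eq:identity}
g(S)=k\,w(S)-\sum_{x,y\in S}(x|y),
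\end{equation}
which proves the first claim. Applying the hypothesis twice, with the symmetry of $q$ in between,
\[
\sum_{x,y\in S}(x|y)\ge\sum_{x\in S}q(x,S)
\ge\sum_{x\in S}q(x,O)-\beta kW
=\sum_{x\in O}q(x,S)-\beta kW
\ge\sum_{x\in O}q(x,O)-2\beta kW.
\]
At most $k/L$ points $x\in O$ lie outside the core, and each has $\sum_{y\in O}(x|y)\le w(O)\le W$. Hence $\sum_{x\in O}q(x,O)\ge\sum_{x,y\in O}(x|y)-2kW/L$. Now use~\eqref{eq:identity} for $S$ and for $O$.
\end{proof}

\section{The local-search algorithm}\label{sec:alg}

Fix $\eps\in(0,1]$ and set
\[
L=\lceil50/\eps\rceil,\qquad K=5L^2,\qquad \eta=L^{-5}.
\]
The algorithm also uses a sample size $t$ and a swap size $p$. They depend only on $\eps$ and the class of instances, and are fixed in~\eqref{eq:params}. An \emph{anchor} consists of
\begin{itemize}
\item a pivot $s_0\in F$, which defines $w$;
\item a number $W=j\eta\,w(s)$ with $s\in F\setminus\{s_0\}$ and $j\in\{1,\dots,k/\eta\}$, which defines $q$;
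\item a positive number $B=j\,d(c,s)$ with $c\in C$, $s\in F$ and $j\in\{1,\dots,n\}$;
\item a sample $(x_1,\dots,x_t)\in F^t$;
\item a set $U\subseteq F$ with $s_0\in U$ and $|U|\le1+p/\eta$.
\end{itemize}
For a target solution $O$, these are guesses of its most central point, of $w(O)$, of $f(O)$, of a representative sample of $O$, and of its most remote points.

A solution $S$ is \emph{admissible} if $U\subseteq S$ and $w(s)\le\eta W/p$ for all $s\in S\setminus U$. Define
\begin{align*}
\Psi(S)&=\frac1W\max_{x\in F}\Bigl(\frac kt\sum_{j=1}^tq(x,x_j)-q(x,S)\Bigr),\\
\Phi(S)&=1+\frac{f(S)}B+K\,\Psi(S)+K\Bigl(\frac{w(S)}W-1\Bigr)_+^2 .
\end{align*}
We have $0\le\Psi\le L$, where the lower bound comes from $x=s_0$. Algorithm~\ref{alg} runs a local search on $\Phi$ for each anchor. It reads only the distances, so it needs no embedding or graph, and it does not use $\lambda$.

\begin{algorithm}[h]
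\caption{Anchored local search}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal L\gets\emptyset$
\For{each anchor that has an admissible solution}
\State $S\gets$ any admissible solution
\While{some admissible $S'$ has $|S'\triangle S|\le p$ and $\Phi(S')<(1-\eta/k)\,\Phi(S)$}
\State $S\gets S'$
\EndWhile
\State add $S$ to $\mathcal L$
\EndFor
\State \Return $\mathcal L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$ and integers $D$ and $h$. On $D$-doubling instances and on $K_h$-minor-free instances, Algorithm~\ref{alg} computes a $(1+\eps,1+\eps)$-cover in deterministic polynomial time. In particular, for every $\lambda>0$, the cheapest $S\in\mathcal L$ and an optimal solution $O$ satisfy
\[
\cost(S)\le(1+\eps)\,\cost(O).
\]
\end{theorem}

Outside these classes the algorithm keeps a constant guarantee.

\begin{theorem}\label{thm:general}
Fix $\eps\in(0,1]$. In deterministic polynomial time, Algorithm~\ref{alg} computes a $(3+\eps,2+\eps)$-cover on arbitrary instances, and a $(3+\eps,1+\eps)$-cover on instances of negative type.
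\end{theorem}

For the running time, there are $(m+n)^{O(p/\eta)}$ anchors, and an iteration examines $m^{O(p)}$ solutions. Since $\Phi\ge1$, a search started at value $\Phi_0$ makes $O((k/\eta)\log\Phi_0)$ moves, and $\log\Phi_0$ is polynomially bounded. The proofs give $p=\exp(\eps^{-O(1)})$ in Theorem~\ref{thm:main} and $p=\eps^{-O(1)}$ in Theorem~\ref{thm:general}, as $\eps\to0$.

The analysis splits the difference between a local optimum and the target into small swaps. The usual step of averaging over single swaps does not suffice, because $\Psi$ is a maximum of many linear functions and different swaps may increase different ones. We instead execute $t$ random swaps together. A uniform convergence bound shows that, for a constant $t$, they move all these functions toward their target values at once, up to a small error.

\section{Conclusions}\label{sec:concl}

Reconciliation $k$-median has a polynomial-time approximation scheme in doubling and minor-free metrics, and the entire trade-off between service cost and disagreement can be approximated to the same accuracy. The result is theoretical: the exponent of the running time grows quickly with $1/\eps$, and we report no experiments. We leave open whether the exponent can be made independent of $\eps$, and whether small anchors help local search in practice.

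\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Hardness results}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Deciding whether a connected planar graph has a dominating set of size $k$ is $\mathbf{NP}$-hard~\cite{GJ}. Use unit lengths, let $F=C$ be the vertex set, and put $\lambda=n^{-3}$, so that $\lambda g\le1/2$. A dominating set costs at most $n-k+1/2$, and every other solution costs at least $n-k+1$. The ratio of these numbers exceeds $1+1/(4n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $A=\{1,\dots,k\}$, let $O$ consist of $k$ points of $[10k,10k+1/(\lambda k)]$, and put $F=C=A\cup O$. Then $f(A)\le10k^2$. Swapping $j$ points of $A$, with $1\le j\le k/2$, increases $g$ by at least $9kj(k-j)-jk^2\ge3.5k^2$. As $\lambda\ge4$, the cost increases. Finally, $\cost(A)\ge\lambda(k^3-k)/6\ge\lambda k^3/8$, while $\cost(O)\le11k^2$.
\end{proof}

\subsection{Sampling}

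Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We use three standard facts; see, e.g.,~\cite{BLM}.
\begin{itemize}
\item \emph{Maximal inequality.} For a set of $M$ vectors $v\in[-1,1]^t$, we have $\E\max_v|\sum_j\sigma_jv_j|\le\sqrt{2t\ln(2M)}$.
\item \emph{Sauer's lemma.} A set system that shatters no set of $h$ points has at most $(t+1)^{h-1}$ traces on $t$ points.
\item \emph{Symmetrization.} For independent random points $s_j$ and finitely many functions $\phi$, we have $\E\max_\phi|\sum_j(\phi(s_j)-\E\phi(s_j))|\le2\,\E\max_\phi|\sum_j\sigma_j\phi(s_j)|$.
\end{itemize}
We also need the Voronoi contraction used in~\cite{CKM}.

\begin{lemma}\label{lem:voronoi}
Let $P$ be a nonempty set of vertices in a $K_h$-minor-free instance. There is a $K_h$-minor-free graph $H$ on $P$ such that, for every vertex $c$ and all $u,v\in P$, some $u$--$v$ path in $H$ has all its vertices within distance $\max\{d(c,u),d(c,v)\}$ of $c$.
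\end{lemma}

\begin{proof}
Assign each vertex to its nearest point of $P$, breaking ties by a fixed order of $P$. If $y$ is assigned to $z$, then so is every vertex on a shortest $y$--$z$ path. The cells are therefore connected, and contracting them gives $H$. If $y$ lies on a shortest $c$--$u$ path and is assigned to $z$, then $d(c,z)\le d(c,y)+d(y,u)=d(c,u)$. The same holds for $v$. So the cells met on the way from $u$ to $c$ to $v$ contain the required path.
\end{proof}

\begin{lemma}\label{lem:sample}
For each of the three special classes there is a constant $\kappa\ge1$, depending only on $D$ or $h$ where applicable, with the following property. For $q$ as in Section~\ref{sec:bounds} and any independent random facilities $s_1,\dots,s_t$, not necessarily identically distributed,
\[
\E\max_{x\in F}\Bigl|\sum_{j=1}^t\bigl(q(x,s_j)-\E q(x,s_j)\bigr)\Bigr|\le\kappa\,\frac{LW}k\,t^{3/4}.
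\]
\end{lemma}

\begin{proof}
Put $\Delta=LW/k$. By symmetrization it suffices to bound $\E\max_x|\sum_j\sigma_j\,2q(x,s_j)|$ for fixed $s_1,\dots,s_t$. Terms with $x$ or $s_j$ outside the core vanish, so we may assume that all these points lie in the core, which has diameter at most $2\Delta$. There $2q(x,s_j)=w(x)+w(s_j)-d(x,s_j)$. The first two summands contribute at most $\Delta\sqrt t$ each. It remains to show that
\[
R:=\E\max_x\Bigl|\sum_j\sigma_jd(x,s_j)\Bigr|=O\bigl(\Delta\sqrt{t\ln(2t)}\bigr),
\]
where $x$ ranges over the core.

\emph{Doubling instances.} A maximal $(\Delta/\sqrt t)$-separated subset of the core has at most $(4\sqrt t)^D$ points. Moving $x$ to the nearest one changes the sum by at most $\Delta\sqrt t$. Now apply the maximal inequality.

\emph{Minor-free instances.} Balls shatter no set $P$ of $h$ points, as is known~\cite{CEV,BT}. Indeed, if some ball meets $P$ in exactly $\{u,v\}$, then $uv$ is an edge of the graph of Lemma~\ref{lem:voronoi}, and that graph is not $K_h$. So there are at most $(t+1)^{h-1}$ vectors $(\one[d(x,s_j)>\rho])_j$ as $x$ and $\rho$ vary. Write $d(x,s_j)=\int_0^{2\Delta}\one[d(x,s_j)>\rho]\,\mathrm d\rho$ and apply the maximal inequality.

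\emph{Negative type.} Translate so that $\varphi(s_0)=0$. Then $\|\varphi\|^2\le\Delta$ on the core, and $d(x,s)=w(x)+w(s)-2\langle\varphi(x),\varphi(s)\rangle$. Since $\E\|\sum_j\sigma_j\varphi(s_j)\|\le\sqrt{t\Delta}$, we get $R\le4\Delta\sqrt t$.
\end{proof}

\subsection{Separators}

Call a graph \emph{$(\beta,\gamma)$-separable} if from every subgraph, with $N$ vertices say, one can remove at most $\beta N^{1-\gamma}$ vertices so that the rest splits into two sides of at most $(1-\gamma)N$ vertices each, with no edge between the sides. Alon, Seymour and Thomas~\cite{AST} proved that $K_h$-minor-free graphs have separators of size at most $h^{3/2}\sqrt N$ with sides of size at most $2N/3$. These graphs are thus $(h^{3/2},1/3)$-separable.

\begin{lemma}\label{lem:route}
Consider a $D$-doubling or $K_h$-minor-free instance, and let $\tau>0$. On every $P\subseteq F$ there is a $(\beta,\gamma)$-separable graph $H$ such that, for every client $c$ and all $u,v\in P$, some $u$--$v$ path in $H$ has all its vertices within distance $(1+\tau)\max\{d(c,u),d(c,v)\}$ of $c$. The constants $\beta,\gamma>0$ depend only on $\tau$ and on $D$ or $h$.
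\end{lemma}

\begin{proof}
The minor-free case is Lemma~\ref{lem:voronoi}. In the doubling case we use the net-tree spanner~\cite{GGN} and the familiar method of cutting it with a ball of random radius.

For $i\in\mathbb Z$ let $P_i$ be a maximal subset of $P_{i-1}$ with pairwise distances at least $2^i$, where $P_i=P$ for all sufficiently small $i$. Each point of $P_{i-1}$ has a parent in $P_i$, possibly itself, at distance less than $2^i$. Put $\Lambda=8/\tau+4$. Join two points if, for some $i$, both lie in $P_i$ and their distance is at most $\Lambda2^i$.

Given $u\ne v$, choose $i$ with $\tau d(u,v)/8<2^i\le\tau d(u,v)/4$. Follow parents from $u$ and from $v$ up to level $i$. Consecutive ancestors are equal or adjacent. So are the two ancestors at level $i$, whose distance is at most $d(u,v)+4\cdot2^i\le\Lambda2^i$. Every point visited is within $2^{i+1}\le\tau\max\{d(c,u),d(c,v)\}$ of $u$ or $v$. This gives the path.

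Put $\gamma=2^{-2D-1}$ and $\beta=8^D+\Lambda$, and consider a set $V\subseteq P$ of $N$ vertices. If $N\le1/\gamma$, remove them all. Otherwise let $\rho>0$ be the least radius of a ball of $F$ that contains at least $\gamma N$ points of $V$, and let $x$ be its center. The ball of radius $2\rho$ around $x$ is covered by $4^D$ balls of radius $\rho/2$, so it contains at most $N/2$ points of $V$.

Let $\delta=\rho N^{-1/(D+1)}$ and draw $\rho'$ uniformly from $[\rho,2\rho]$. Among the points $v\in V$ with $d(x,v)\le\rho'$, remove those that belong to some $P_i$ with $2^i\ge\delta$, and those with $d(x,v)>\rho'-\Lambda\delta$. There are at most $(8\rho/\delta)^D$ of the first kind, and in expectation at most $N\Lambda\delta/\rho$ of the second. For some $\rho'$ the total is thus at most $\beta N^{D/(D+1)}\le\beta N^{1-\gamma}$. Every edge at a remaining inner point is shorter than $\Lambda\delta$, so it does not leave the ball of radius $\rho'$. The inner side has at most $N/2$ points and the outer side at most $(1-\gamma)N$.
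\end{proof}

The next lemma is Frederickson's division~\cite{Fred}, in the form that we need.

\begin{lemma}\label{lem:division}
For all $\beta,\xi>0$ and $\gamma\in(0,1)$ there is an integer $r$ such that every $(\beta,\gamma)$-separable graph with $N$ vertices has a family of vertex sets, called \emph{regions}, with the following properties. Each region has at most $r$ vertices, each vertex and each edge lies in some region, and the sizes of the regions sum to at most $(1+\xi)N$.
\end{lemma}

\begin{proof}
Start with the whole vertex set. While some set has $N'>r$ vertices, separate it, and replace it by its two sides, each together with the separator. Every vertex and edge stays covered. The two new sizes sum to at most $(1+\beta N'^{-\gamma})N'$, and for large $r$ each is at most $(1-\gamma/2)N'$. By induction, the final total is at most $N$ times the largest product of the factors $1+\beta N'^{-\gamma}$ along a branch of the recursion. This product is at most $\exp\bigl(\beta r^{-\gamma}/(1-(1-\gamma/2)^\gamma)\bigr)$, which tends to $1$ as $r\to\infty$.
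\end{proof}

\subsection{Swaps}

For an indexed family of sets $A_i$ and an index set $I$, write $A_I=\bigcup_{i\in I}A_i$.

\begin{definition}\label{def:exchange}
A class of instances has the \emph{$\alpha$-exchange property} if for every $\eta\in(0,1]$ there is an integer $b$ such that the following holds. Let $A$ and $O$ be solutions, let $s_0\in A\cap O$, and let $w=d(\cdot,s_0)$. Then there are
\begin{itemize}
\item partitions $A_1,\dots,A_N$ of $A$ and $O_1,\dots,O_N$ of $O$ with $1\le|A_i|=|O_i|\le b$,
\item sets $E_1,\dots,E_N\subseteq A\cup O$ of size at most $b$, and
\item for every $I\subseteq\{1,\dots,N\}$, a solution $S_I$ with $A\cap O\subseteq S_I\subseteq A\cup O$,
\end{itemize}
that satisfy these conditions:
\begin{enumerate}
\item[(E1)] $\bigl|\one_{S_I}-(\one_A-\one_{A_I}+\one_{O_I})\bigr|\le\one_{E_I}$ pointwise;
\item[(E2)] $\sum_i|E_i|\le\eta k$ and $\sum_iw(E_i)\le\eta\,(w(A)+w(O))$;
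\item[(E3)] if $I$ is random and contains each index with probability $\theta$, then
\[
\E f(S_I)-f(A)\le\theta\bigl((\alpha+\eta)f(O)-(1-\eta)f(A)\bigr).
\]
\end{enumerate}
\end{definition}

We call $(A_i,O_i)$ a \emph{group}. Thus $S_I$ arises from $A$ by swapping the groups in $I$, apart from a few exceptions in $E_I$. Both constructions below balance their groups with an elementary fact.

\begin{lemma}\label{lem:balance}
Items with integer values in $[-r,r]$ and total value zero can be partitioned into bundles of at most $2r+1$ items, each of total value zero.
\end{lemma}

\begin{proof}
Order the items by taking a negative one when the current sum is positive, and a nonnegative one otherwise. All partial sums lie in $[-r,r]$. If there are more than $2r+1$ items, two of the first $2r+2$ partial sums agree. Remove the items between them as a bundle, and repeat.
\end{proof}

\begin{lemma}\label{lem:exchange1}
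The $D$-doubling instances and the $K_h$-minor-free instances have the $1$-exchange property.
\end{lemma}

\begin{proof}
Put $\tau=\eta/50$ and $\delta=\tau^2$.

\spara{Step 1: pairs.}
For $o\in O$ let $\nu(o)$ be a nearest other point of $O$, and let $\ell(o)=d(o,\nu(o))$. The \emph{ball of $o$} has center $o$ and radius $\ell(o)/3$. These balls are pairwise disjoint. Call $o$ \emph{loose} if $d(o,A)>\tau\ell(o)$.

Pair each point of $A\cap O$ with itself. If $o\in O\setminus A$ is not loose and its ball contains exactly one point $a$ of $A$, pair $a$ with $o$. Every pair $(a,o)$ satisfies
\begin{equation}\label{eq:pair}
d(a,o)\le5\tau\,d(v,\{a,o\})\qquad\text{for all }v\in(A\cup O)\setminus\{a,o\}.
\end{equation}
This is trivial if $a=o$. Otherwise $d(a,o)\le\tau\ell(o)$ and $d(v,\{a,o\})\ge(1/3-\tau)\ell(o)\ge\ell(o)/5$.

Each of $A$ and $O$ has the same number $k'$ of unpaired points. If $o$ is unpaired and not loose, its ball contains at least two points of $A$. They are unpaired, because a paired point lies in the ball of its partner. There are therefore at most $k'/2$ such points $o$, and at least $k'/2$ points of $O$ are loose. All loose points are unpaired.

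\spara{Step 2: spare centers.}
The graph on $O$ with edges $o\,\nu(o)$ has at most one cycle in each component, so it is $3$-colorable. Hence there is a set $Y_0$ of at least $k'/6$ loose points with $\nu(Y_0)\cap Y_0=\emptyset$. Let $Y$ be a uniformly random subset of $Y_0$ of size $\lfloor\delta k'\rfloor$. Each point belongs to $Y$ with probability at most $6\delta$.

A client $c$ served in $O$ by some $o\in Y$ can move to $\nu(o)\notin Y$, at an extra cost of at most $\ell(o)<d(o,A)/\tau\le(d(c,O)+d(c,A))/\tau$. By Markov's inequality, applied twice with factor $3$, we can fix $Y$ so that $O'=O\setminus Y$ satisfies
\begin{equation}\label{eq:spare}
f(O')\le f(O)+18\tau\,(f(A)+f(O)),\qquad w(Y)\le18\delta\,w(O).
\end{equation}

\spara{Step 3: regions.}
Let $P$ be the set of unpaired points of $A\cup O'$, and let $H$ be the graph on $P$ from Lemma~\ref{lem:route}. Since $s_0$ is paired, $w>0$ on $P$. Call an edge \emph{mild} if the values of $w$ at its ends differ by a factor of at most $4/\tau$.

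We cover the vertices and the mild edges of $H$ by regions $V_j$ of size at most $r$, where $r$ depends only on $\eta$ and the class. Let $\partial V_j$ be the set of vertices of $V_j$ that also lie in another region. We will ensure that
\begin{equation}\label{eq:boundary}
\sum_j|\partial V_j|\le|Y|,\qquad\sum_jw(\partial V_j)\le\delta\,w(P).
\end{equation}
If $\delta k'<1$, then $|P|<2/\delta$, and we take $P$ as the only region.

Otherwise $|Y|\ge\delta k'/2\ge\delta|P|/4$, and we use shifting as in~\cite{Baker}. Give $v\in P$ the level $\lfloor\log_{4/\tau}w(v)\rfloor$. The ends of a mild edge have equal or consecutive levels. Put $J=\lceil40/\delta\rceil$. By Markov's inequality, for some $e$ the vertices whose level is congruent to $e$ modulo $J$ make up at most a $3/J$ fraction of both $|P|$ and $w(P)$. For $i\in\mathbb Z$, the $i$th \emph{band} consists of the levels from $e+iJ$ to $e+(i+1)J$ inclusive. Every mild edge lies in a band, and within a band $w$ varies by a factor of at most $\Gamma=(4/\tau)^{J+1}$.

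Apply Lemma~\ref{lem:division} with $\xi=1/(J\Gamma)$ to the subgraph induced by each band. The regions of a band exceed the band by a factor of at most $1+1/J$, both in total size and in total weight. So if $\mu$ is either cardinality or $w$, then
\[
\sum_j\mu(V_j)\le(1+1/J)(1+3/J)\,\mu(P)\le(1+5/J)\,\mu(P).
\]
A vertex that lies in $y\ge2$ regions has $y\le2(y-1)$. Hence $\sum_j\mu(\partial V_j)\le(10/J)\mu(P)\le\delta\mu(P)/4$, which proves~\eqref{eq:boundary}.

\spara{Step 4: groups.}
Each pair $(a,o)$ forms a group $(\{a\},\{o\})$ with $E_i=\emptyset$. To group the other points, give each vertex of $P$ a \emph{home} among the regions that contain it. Regard $V_j$ as an item of value
\[
|\{a\in A:\text{home}(a)=V_j\}|-|\{o\in O':\text{home}(o)=V_j\}|-|\partial V_j|.
\]
These values lie in $[-2r,2r]$ and sum to $|Y|-\sum_j|\partial V_j|\ge0$. Add dummy items of value $-1$ until the sum is zero, and apply Lemma~\ref{lem:balance}.

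For bundle $i$, let $A_i$ and $O'_i$ be the points of $A$ and $O'$ whose homes are in the bundle, and let $Z_i$ be the union of its sets $\partial V_j$. Then $|A_i|-|O'_i|\ge|Z_i|$, and the differences $|A_i|-|O'_i|$ sum to $|Y|$. So we can partition $Y$ into sets $Y_i$ with $|Y_i|=|A_i|-|O'_i|$. Put $O_i=O'_i\cup Y_i$ and $E_i=Z_i\cup Y_i$. If $A_i$ is empty, then all these sets are empty and we discard the bundle. All sizes are at most $b=2r(4r+1)$. For the groups formed by pairs, put $Y_i=Z_i=\emptyset$.

The set $(A\setminus A_I)\cup O_I$ has exactly $k$ points, because each point of $A\cap O$ forms its own group. Obtain $S_I$ from this set by adding the missing points of $Z_I$ and removing equally many points of $Y_I$. This is possible since $|Y_I|\ge|Z_I|$ and $Y\cap P=\emptyset$. Then $A\cap O\subseteq S_I$, and (E1) holds. By~\eqref{eq:spare} and~\eqref{eq:boundary}, $\sum_i|E_i|\le2\delta k$ and $\sum_iw(E_i)\le19\delta(w(A)+w(O))$, which gives (E2).

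\spara{Step 5: service cost.}
Fix a client $c$. Let $a$ and $o$ be its nearest points in $A$ and $O'$, and put $M=\max\{d(c,a),d(c,o)\}$. We claim that
\begin{equation}\label{eq:backup}
d(c,S_I)\le(1+10\tau)M\qquad\text{for every }I.
\end{equation}

Suppose first that $a$ or $o$ belongs to a pair. The set $S_I$ contains a member of that pair. If the pair is $(a,o)$, we are done. Otherwise, by~\eqref{eq:pair}, its members are within $5\tau d(a,o)\le10\tau M$ of each other, and~\eqref{eq:backup} follows.

Now let $a,o\in P$. If $d(c,s_0)\le(1+2\tau)M$, use $s_0\in S_I$. Otherwise take the $a$--$o$ path of Lemma~\ref{lem:route}. Each of its vertices $v$ has $d(c,v)\le(1+\tau)M<\frac{1+\tau}{1+2\tau}d(c,s_0)$, and therefore
\[
\frac{\tau}{1+2\tau}\,d(c,s_0)<w(v)<2\,d(c,s_0).
\]
All edges of the path are thus mild. If $a\in S_I$, we are done. If not, the home $V$ of $a$ lies in a bundle of $I$, so $\partial V\subseteq S_I$. If the path stays in $V$, then $o$ has its home in $V$ or lies in $\partial V$, and in both cases $o\in S_I$. If the path leaves $V$, the first edge to do so lies in another region. Its end in $V$ then belongs to $\partial V\subseteq S_I$. This proves~\eqref{eq:backup}.

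We deduce that
\[
d(c,S_I)-d(c,a)\le\one[a\in A_I]\bigl((1+10\tau)M-d(c,a)\bigr)-\one[o\in O_I]\bigl(d(c,a)-d(c,o)\bigr)_+ .
\]
Indeed, $a\notin A_I$ implies $a\in S_I$, and $o\in O_I$ implies $o\in S_I$. This settles the two cases with $a\notin A_I$. If both indicators are $1$, the right side equals $d(c,o)-d(c,a)+10\tau M$, and $o\in S_I$. The remaining case is~\eqref{eq:backup}.

Each indicator has mean $\theta$. Summing over the clients and using~\eqref{eq:spare},
\begin{align*}
\E f(S_I)-f(A)&\le\theta\bigl(f(O')-f(A)+10\tau(f(O')+f(A))\bigr)\\
&\le\theta\bigl(f(O)-f(A)+46\tau(f(O)+f(A))\bigr).
\end{align*}
This is (E3) with $\alpha=1$.
\end{proof}

For arbitrary metrics we adapt the swaps of Gupta and Tangwongsan~\cite{GT}.

\begin{lemma}\label{lem:exchange3}
The class of all instances has the $3$-exchange property.
\end{lemma}

\begin{proof}
Put $r=\lceil9/\eta\rceil$. For $o\in O$ let $\pi(o)$ be a nearest point of $A$, and for a client $c$ let $a_c$ and $o_c$ be nearest points of $A$ and $O$. Call $a\in A\setminus O$ \emph{big} if $|\pi^{-1}(a)|>r$, and \emph{small} otherwise. For each big $a$ choose $y_a\in\pi^{-1}(a)$ uniformly at random, and let $Y$ be the set of chosen points. By Markov's inequality we can fix the choices so that
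\[
w(Y)\le3w(O)/r,\qquad\sum_{c:\,o_c\in Y}d(c,A)\le3f(A)/r.
\]

Each point of $A\cap O$ forms its own group. Each big $a$ forms an \emph{idle} group $(\{a\},\{y_a\})$ with $E_i=\{a,y_a\}$. For each small $a$, make $\{a\}\cup\pi^{-1}(a)$ an item of value $|\pi^{-1}(a)|-1$. Make every remaining point of $O$ an item of value $1$. The values sum to zero, so Lemma~\ref{lem:balance} bundles the items into groups with $|A_i|=|O_i|\le b:=r(2r+1)$. Groups that are not idle have $E_i=\emptyset$.

Obtain $S_I$ from $A$ by swapping the groups of $I$ that are not idle. Then (E1) holds. Since $s_0\in A$, we have $d(y_a,a)\le w(y_a)$, and so $w(a)\le2w(y_a)$. Hence $\sum_iw(E_i)\le3w(Y)\le\eta w(O)$ and $\sum_i|E_i|\le2k/r$, which gives (E2).

For every $o\in O$, the set $S_I$ contains $o$ or $\pi(o)$. Also, $d(c,\pi(o_c))\le2d(c,O)+d(c,A)$. Therefore
\[
d(c,S_I)-d(c,A)\le\one[a_c\in A_I]\cdot2d(c,O)+\one[o_c\in O_I\setminus Y]\bigl(d(c,O)-d(c,A)\bigr).
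\]
Taking expectations and summing gives $\E f(S_I)-f(A)\le\theta\bigl(3f(O)-(1-3/r)f(A)\bigr)$, which implies (E3).
\end{proof}

\subsection{Approximation guarantees}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
The running time was bounded in Section~\ref{sec:alg}. Let $\alpha=1$ for doubling and minor-free instances, and $\alpha=3$ otherwise. Take $b$ from Lemma~\ref{lem:exchange1} or~\ref{lem:exchange3}, applied with $\eta=L^{-5}$. For the three special classes take $\kappa$ from Lemma~\ref{lem:sample}, and for arbitrary instances put $\kappa=1$. Set
\begin{equation}\label{eq:params}
t=\bigl\lceil(4b\kappa L/\eta)^4\bigr\rceil,\qquad p=3bt.
\end{equation}
Fix any solution $O$. We exhibit an anchor whose search ends at a solution with the claimed bounds.

\spara{The anchor.}
Choose $s_0\in O$ to minimize $w(O)$. Averaging over the $k$ choices gives $k\,w(O)\le2g(O)$. Let $W$ be $w(O)$ rounded up to a multiple of $\eta\max_{o\in O}w(o)$. Then
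\begin{equation}\label{eq:W}
w(O)\le W\le(1+\eta)\,w(O),\qquad kW\le2(1+\eta)\,g(O).
\end{equation}
If $f(O)>0$, let $B$ be $f(O)$ rounded up to a multiple of $\max_cd(c,O)$, so that $f(O)\le B\le2f(O)$. If $f(O)=0$, let $B$ be the least positive distance between a client and a facility. Let $U$ consist of $s_0$ and the points $o\in O$ with $w(o)>\eta W/p$. Then $|U|\le1+p/\eta$, and $O$ is admissible.

For the special classes, apply Lemma~\ref{lem:sample} to $t$ independent uniform points of $O$. It yields a sample with
\begin{equation}\label{eq:estimate}
\Bigl|\frac kt\sum_jq(x,x_j)-q(x,O)\Bigr|\le\kappa LWt^{-1/4}\le\eta W\qquad\text{for all }x\in F.
\end{equation}
In particular, $\Psi(O)\le\eta$. For arbitrary instances take $x_1=\dots=x_t=s_0$, which makes $\Psi$ identically zero.

\spara{A random move.}
Let $A$ be the solution at which the search for this anchor stops. Both $A$ and $O$ contain $U$, and hence $s_0$, so Definition~\ref{def:exchange} applies. Pad the $N\le k$ groups with empty ones and split them into $t$ blocks of $\lceil N/t\rceil$ groups each. Choose one group from each block, uniformly and independently, and let $I$ be the set of nonempty groups chosen. Each index lies in $I$ with probability $\theta=1/\lceil N/t\rceil\ge1/k$.

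The solution $S_I$ is admissible, because $A\cap O\subseteq S_I\subseteq A\cup O$. By (E1), $|S_I\triangle A|\le3bt=p$. Since the search has stopped,
\begin{equation}\label{eq:local}
\E\Phi(S_I)-\Phi(A)\ge-\theta\eta\,\Phi(A).
\end{equation}
The expected change of $f$ is bounded by (E3). We now bound those of the two penalties.

\spara{The penalty $\Psi$.}
We claim that
\begin{equation}\label{eq:psi}
\E\Psi(S_I)-\Psi(A)\le\theta\bigl(-\Psi(A)+(L+2)\eta\bigr).
\end{equation}
This is trivial when $\Psi$ is identically zero, so consider a special class. Define
\[
R=\max_{x\in F}|q(x,A_I)-\theta q(x,A)|+\max_{x\in F}|q(x,O_I)-\theta q(x,O)|.
\]
If $N\le t$, then $\theta=1$ and $R=0$. Otherwise $\theta\ge t/(2k)$. Write each $A_i$ and each $O_i$, including the empty ones, as a list of length $b$ padded with copies of $s_0$, and recall that $q(x,s_0)=0$. For each of the $2b$ list positions, the chosen groups supply $t$ independent random facilities. Applying Lemma~\ref{lem:sample} to each position and using~\eqref{eq:params},
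\[
\E R\le2b\kappa\,\frac{LW}k\,t^{3/4}\le\frac{\eta Wt}{2k}\le\theta\eta W.
\]
By (E1) and $0\le q\le LW/k$, every $x\in F$ satisfies
\[
q(x,S_I)\ge(1-\theta)\,q(x,A)+\theta\,q(x,O)-R-\frac{LW}k|E_I|.
\]
Hence $\Psi(S_I)\le(1-\theta)\Psi(A)+\theta\Psi(O)+R/W+L|E_I|/k$. By (E2), $\E|E_I|\le\theta\eta k$, and~\eqref{eq:psi} follows.

\spara{The penalty on $w$.}
Put $z=w(A)/W-1$ and $Z=(w(S_I)-w(A))/W$. We have $w(O)\le W$ and $w(A)+w(O)\le(2+z_+)W$. So (E1) and (E2) give
\[
\E Z\le\theta\bigl(-z+\eta(2+z_+)\bigr),\qquad\E|Z|\le2\theta(2+z_+).
\]
The set $S_I\triangle A$ has at most $p$ points and avoids $U$, so $|Z|\le\eta$ by admissibility. Using $(z+Z)_+^2\le z_+^2+2z_+Z+Z^2$ and $Z^2\le\eta|Z|$, we obtain
\begin{equation}\label{eq:weight}
\E(z+Z)_+^2-z_+^2\le\theta\bigl(-2z_+^2+2\eta(1+z_+)(2+z_+)\bigr)\le\theta\bigl(-z_+^2+7\eta\bigr).
\end{equation}
The last step uses $2(1+z_+)(2+z_+)\le5z_+^2+7$ and $\eta\le1/5$.

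\spara{Combining the bounds.}
Substitute (E3), \eqref{eq:psi} and~\eqref{eq:weight} into~\eqref{eq:local}, and divide by $\theta$. Since $L\ge50$, we have $\eta+K(L+9)\eta\le1/L$, and we arrive at
\begin{equation}\label{eq:central}
(1-2\eta)\frac{f(A)}B+(1-\eta)K\bigl(\Psi(A)+z_+^2\bigr)\le(\alpha+\eta)\frac{f(O)}B+\frac1L .
\end{equation}
Both terms on the left are nonnegative, so the right side bounds each of them.

Consider the first term. If $f(O)=0$, then $f(A)<B$, which forces $f(A)=0$. Otherwise $B\le2f(O)$, and
\[
f(A)\le\frac{\alpha+\eta+2/L}{1-2\eta}\,f(O)\le(\alpha+\eps)\,f(O).
\]

Consider the second term. The right side of~\eqref{eq:central} is at most $4$ and $K=5L^2$, so $\Psi(A)\le1/L^2$ and $w(A)\le(1+1/L)W$. In an arbitrary instance, the first part of Lemma~\ref{lem:bounds} and~\eqref{eq:W} give
\[
g(A)\le k\,w(A)\le2(1+1/L)(1+\eta)\,g(O)\le(2+\eps)\,g(O).
\]
In the three special classes, \eqref{eq:estimate} gives $q(x,A)\ge q(x,O)-(1/L^2+\eta)W$ for all $x\in F$. Also $w(A)-w(O)\le(1/L+\eta)W$ by~\eqref{eq:W}. The second part of Lemma~\ref{lem:bounds} now yields
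\[
g(A)\le g(O)+kW\Bigl(\frac3L+\frac2{L^2}+3\eta\Bigr)\le g(O)+\frac{4kW}L\le\Bigl(1+\frac{12}L\Bigr)g(O)\le(1+\eps)\,g(O).
\]
Since $A\in\mathcal L$ and $O$ was arbitrary, both theorems follow.
\end{proof}

\end{document}
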